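# OPTIMALITY OF THE CONTROLS STORED BY MONOTONE LATTICE SCHEMES, WITH APPLICATION TO CONTINUOUS TIME MEAN VARIANCE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous time mean-variance (MV) frontier is commonly computed by solving a Hamilton Jacobi Bellman (HJB) equation with a monotone scheme, storing the minimizing controls, and simulating the original diffusion under them. We show that convergence of the scheme does not justify the last step. For a uniformly parabolic MV problem with Lipschitz coefficients, a convergent semi-Lagrangian scheme stores controls whose variance exceeds the optimum by a fixed amount on arbitrarily fine grids. We then identify the missing condition, for explicit lattice schemes with bounded stencils and a parabolic time step. Near a point where the value function is $C^{2,\alpha}$ and every optimal control has an aperiodic stencil, the stored controls asymptotically minimize the true Hamiltonian at every node. The other controls may be degenerate. For finitely many constant nondegenerate volatilities on a connected grid, aperiodicity is necessary and sufficient for the stored controls to be asymptotically optimal for all costs and all subsets of the controls. We deduce convergence of the computed MV frontier when all stencils are aperiodic, and for a degenerate one-stock allocation problem with no short sales and bounded leverage.

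**Key words.** mean variance, embedding, HJB equation, monotone scheme, Markov chain approximation, feedback control

**AMS subject classifications.** 65M12, 93E20, 91G80, 35K55

## 1. Introduction.

This paper asks whether the controls produced by a convergent HJB solver are nearly optimal for the original diffusion. Our motivation is the computation of MV efficient frontiers.

An investor who controls a terminal wealth $B(T)$ wants a large mean $\mathcal E$ and a small variance $\mathcal V$. The embedding technique [14, 22] replaces this problem by the minimization of $E[(B(T)-\gamma/2)^2]$ for each real $\gamma$. Tse, Forsyth and Li [18] solve the resulting HJB equation on a grid, store a minimizing control at each node, and obtain $(\mathcal V,\mathcal E)$ by simulating the diffusion under the stored controls. They prove that, if the embedded problems are solved exactly, a convex hull step recovers the scalarization optimal points. The effect of using finitely many values of $\gamma$ is analyzed in [5].

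One step remains. In [18, §7.2] the discretization error is expected to be harmless whenever the HJB solver converges. However, the theories of Barles and Souganidis [1] and of Kushner and Dupuis [13] concern the value of a Markov chain on the grid. The stored controls are optimal for that chain, but they are applied to a different process. When volatility is controlled, they depend on second differences of the computed value. On a grid of spacing $h$, an error of order $h^2$ can therefore change them completely.

Positive results are known in other settings. Dupuis and Szpiro [8] prove convergence of computed feedback controls for a class of deterministic problems. Pradhan and Yüksel [15] prove near optimality for nondegenerate diffusions whose volatility is not controlled. Bayraktar and Kara [2] use finite models built from sampled transitions of the diffusion itself. The closest analytic results are the second difference estimates of Holtby [9] and of Kuo and Trudinger [12], for elliptic difference equations that are uniformly elliptic on the grid. That hypothesis is not a consequence of uniform ellipticity of the differential equation. It also fails in an allocation problem as soon as the investor may hold only cash.

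We consider explicit schemes on a lattice of spacing $h$, with time step $h^2$ and a bounded set of steps. A stencil is *aperiodic* if the differences of its steps generate the lattice. Our contributions are the following.

- We prove that the discrete Hamiltonian converges uniformly near any point where the value function is $C^{2,\alpha}$ and the optimal controls have aperiodic stencils (Theorem 4.3). If nearly optimal paths stay among such points, the stored controls are asymptotically optimal for the diffusion, however ties are broken (Theorem 4.5).
- We prove that the condition is exact for finitely many constant nondegenerate volatilities on a connected grid. If one stencil is not aperiodic, the stored controls fail for some pair of controls and some running cost (Theorem 5.2).
- We deduce that the computed MV frontier converges under the hypotheses of Theorem 4.5 (Theorem 6.1), and we verify these hypotheses for a constrained allocation problem (§7.1).
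- We give a uniformly parabolic MV problem for which a convergent semi-Lagrangian scheme yields the wrong frontier (§7.2).

The mechanism has a simple description. If the stencil of the optimal control is not aperiodic, the chain is confined to one of several cosets of the grid, and truncation error makes some cosets slightly cheaper than others. The chain uses a bad control for a few steps to reach a cheap coset and then stays there. The diffusion cannot stay on a coset, so it uses the bad control for a positive fraction of the time.

## 2. Control Model and Its Discretization.

### 2.1. The Controlled Diffusion.

An admissible control is a progressively measurable process $v(\cdot)$ with values in a compact metric space $\mathcal U$. The state in $\mathbb R^d$ and the cost are

$$dX=b(t,X,v)\,dt+\sigma(t,X,v)\,dW,\quad X(0)=x_0,\qquad J(v)=E\Big[\int_0^Tf(t,X,v)\,dt+g(X(T))\Big].$$

**Assumption 2.1** (Data). *The functions $b,\sigma,f$ are bounded and continuous. They are Lipschitz in $x$ and $\frac12$-Hölder in $t$, uniformly in $v$. The function $g$ is continuous and $|g(x)|\le Ce^{C|x|}$.*

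This assumption holds throughout. Let $V(t,x)$ be the value function and $a=\sigma\sigma^\top$. Where $V$ is smooth, the *gap* of a control value is

$$\Gamma(t,x,v)=V_t+\tfrac12\operatorname{tr}(aD^2V)+b\cdot DV+f .$$

The function $V$ is continuous, grows at most exponentially, satisfies the dynamic programming principle, and is a viscosity solution of $\min_v\Gamma=0$.

### 2.2. The Scheme.

Let $\Delta=h^2$ divide $T$. The nodes are $(t_n,hi)$, with $t_n=n\Delta$ and $i\in\mathbb Z^d$. Other fixed mesh ratios are obtained by rescaling $x$.

Fix a finite set $\mathcal Z\subset\mathbb Z^d$. Let $p(t,x,v,z)$ and $q(t,x,v,z)$, $z\in\mathcal Z$, have the same regularity as $f$, with $p\ge0$ and

$$\sum_zp=1,\quad\sum_zzp=0,\quad\sum_zzz^\top p=a,\qquad\sum_zq=0,\quad\sum_zzq=b .$$

We assume $p_h=p+hq\ge0$ for small $h$, and we call $p(t,x,v,\cdot)$ the *stencil* of $v$. The scheme is

$$V_h=\min_v\{\Delta f(\cdot,v)+P_vV_h\},\qquad P_vw(t,x)=\sum_zp_h(t,x,v,z)\,w(t+\Delta,x+hz),\tag{2.1}$$

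with $V_h(T,\cdot)=g_h$. Here $g_h\to g$ locally uniformly, under a common exponential bound.

The scheme is monotone and consistent, so $V_h\to V$ locally uniformly [1, 13]. Unbounded terminal data are handled by truncation, since the chain and the diffusion have uniformly bounded exponential moments. The *discrete gap* is

$$\Gamma_h(\cdot,v)=f(\cdot,v)+(P_vV_h-V_h)/\Delta\ \ge0 .$$

**Definition 2.2.** A *table* assigns to each node with $t<T$ a control $v_h^*$ with $\Gamma_h(\cdot,v_h^*)=0$. Admissible controls $v^h$, with paths $X^h$, are *table strategies* if $v^h(t)=v_h^*(\zeta^h(t))$ for random nodes $\zeta^h(t)$ such that

$$\sup_tE\,|\zeta^h(t)-(t,X^h(t))|\to0 .$$

They are *asymptotically optimal* if $J(v^h)\to V(0,x_0)$.

The basic example is the *nearest node strategy*. At time $t_n$ it reads the table at the node nearest to $X(t_n)$, and it holds that control until $t_{n+1}$.

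**Remark 2.1** (Time Stepping in the Simulation). Suppose the nodes are chosen along an Euler path whose step tends to zero. The exact path driven by the same control process is within $o(1)$ of the Euler path in $L^2$. Hence this is also a table strategy, and its simulated cost has the same limit points as its exact cost.

**Definition 2.3.** A *kernel* is a probability $\nu$ on $\mathcal Z$, and $\bar\nu$ denotes its mean. It is *$\kappa$-aperiodic* if the differences of the points of $\{z:\nu(z)\ge\kappa\}$ generate the group $\mathbb Z^d$. It is *aperiodic* if this holds for some $\kappa>0$.

Equivalently, $\nu$ is aperiodic if the vectors $(1,z)$ with $\nu(z)>0$ generate $\mathbb Z^{1+d}$. This is strong aperiodicity in the terminology of [17]. The covariances of the $\kappa$-aperiodic kernels are uniformly positive definite.

## 3. Two Estimates for Lattice Supersolutions.

In this section we work in lattice units, and constants may depend on $\mathcal Z$ and $\kappa$. Put

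$$\mathcal C_R=\{(n,i)\in\mathbb Z^{1+d}:0\le n\le R^2,\ |i|\le R\},\qquad\nu w(n,i)=\sum_z\nu(z)w(n+1,i+z),$$

and $\ell=\max_{\mathcal Z}|z|$. The first lemma is a discrete Alexandrov type estimate (compare [11]). We prove it by sliding paraboloids, as Savin does in the continuous setting [16]. Degenerate kernels are allowed wherever the supersolution inequality is strongly satisfied.

**Lemma 3.1.** *There are $K>0$ and $\lambda_0\in(0,1)$ such that the following holds for large $R$. Let $w\ge0$ on $\mathcal C_{2R}$ and $w(0,0)\le1$. Suppose each node of $\mathcal C_R$ carries a kernel $\nu$ with $|\bar\nu|\le1/R$ and*

$$R^2(\nu w-w)\le\begin{cases}1&\text{if $\nu$ is $\kappa$-aperiodic},\\-K&\text{otherwise.}\end{cases}$$

*Then $w\le3$ at no fewer than $\lambda_0R^{d+2}$ nodes of $\mathcal C_R$ with $n\ge\lambda_0R^2$.*

*Proof.* Let $C_1=17+16\ell^2$ and $K=13C_1$. For $j\in\mathbb Z^d$ with $|j|\le R/4$, set

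$$\Psi_j(n,i)=w(n,i)+16|i-j|^2/R^2,\qquad m_j(n)=\min_{|i|\le2R}\Psi_j(n,i).$$

Then $m_j(0)\le2$. If $m_j(n)\le3$ and $n\le R^2$, a minimizer $i$ satisfies $|i-j|\le R/2$, so $(n,i)\in\mathcal C_R$. With the kernel of that node,

$$m_j(n+1)\le\nu\Psi_j(n,i)\le m_j(n)+(\nu w-w)(n,i)+\frac{16(1+\ell^2)}{R^2}\le m_j(n)+\frac{C_1}{R^2}.\tag{3.1}$$

Hence $m_j(n)\le3$ for $n\le N_1=\lfloor R^2/C_1\rfloor$.

Call $n<N_1$ *good for $j$* if $m_j(n+1)\ge m_j(n)-12C_1/R^2$. Since $m_j\ge0$, (3.1) shows that at most $R^2/(4C_1)$ times are not good. For large $R$ there are therefore at least $R^2/(4C_1)$ good times $n\ge R^2/(4C_1)$. To each such pair $(j,n)$ attach a node $(n,i)$ with $i$ a minimizer. At this node $w\le3$. It remains to bound the number of $j$ attached to one node.

At a good time, the middle inequality of (3.1) and the choice of $K$ force $\nu$ to be $\kappa$-aperiodic. Moreover

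$$\sum_z\nu(z)\big[\Psi_j(n+1,i+z)-m_j(n+1)\big]\le13C_1/R^2,$$

and every bracket is nonnegative. So whenever $\nu(z),\nu(z')\ge\kappa$,

$$|\Psi_j(n+1,i+z)-\Psi_j(n+1,i+z')|\le13C_1/(\kappa R^2).$$

If $j'$ is attached to the same node, subtraction gives $32|(j-j')\cdot(z-z')|\le26C_1/\kappa$. These differences $z-z'$ span $\mathbb R^d$, and $\mathcal Z$ is finite. Thus $|j-j'|$ is bounded independently of $R$. ∎

The second lemma uses the full strength of aperiodicity. Its proof is an $\ell^2$ perturbation argument of Cordes type.

**Lemma 3.2.** *For each $\lambda\in(0,1)$ there are $\rho\in(0,\frac14]$, $L\ge4$ and $c_1,\delta\in(0,1)$ such that the following holds for large $R$. Let $\nu_0$ be a $\kappa$-aperiodic kernel with mean zero, and let $w\ge0$ on $\mathcal C_{2LR}$. Suppose each node of $\mathcal C_{LR}$ carries a $\kappa$-aperiodic kernel $\nu$ with*

$$\max_z|\nu(z)-\nu_0(z)|\le\delta,\qquad|\bar\nu|\le\delta/R,\qquad R^2(\nu w-w)\le\delta .$$

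*If $w\ge1$ on a set $A$ of at least $\lambda R^{d+2}$ nodes of $\mathcal C_R$ with $n\ge\lambda R^2$, then $w\ge c_1$ on $\mathcal C_{\rho R}$.*

*Proof.* Assign the kernel $\nu_0$ to the nodes outside $\mathcal C_{LR}$. Let $P$ be the resulting Markov operator on $\mathbb Z^{1+d}$, and let $P_0$ be the operator with kernel $\nu_0$ everywhere. Put $s=1-R^{-2}$ and

$$G=R^{-2}\sum_{k\ge0}s^kP^k,\qquad G_0=R^{-2}\sum_{k\ge0}s^kP_0^k .$$

By $\kappa$-aperiodicity, for $\theta\in[-\pi,\pi]^d$,

$$1-|\hat\nu_0(\theta)|^2=\sum_{z,z'}\nu_0(z)\nu_0(z')\big(1-\cos\theta\cdot(z-z')\big)\ge c|\theta|^2 .\tag{3.2}$$

So the Fourier symbol of $I-sP_0$ has modulus at least $c(R^{-2}+|\theta|^2)$. Let $\nabla$ be the forward difference gradient. With $\varphi$ evaluated at level $n+1$ on the right,

$$(P-P_0)\varphi(n,i)=\sum_z(\nu-\nu_0)(z)\big[\varphi(i+z)-\varphi(i)-z\cdot\nabla\varphi(i)\big]+\bar\nu\cdot\nabla\varphi(i).$$

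Each bracket has symbol $O(|\theta|^2)$, and $\nabla$ has symbol $O(|\theta|)$. Plancherel's theorem gives $\|(P-P_0)(I-sP_0)^{-1}\|_{\ell^2\to\ell^2}\le C\delta$. For small $\delta$, a Neumann series then inverts $I-sP$ on $\ell^2$. This inverse agrees with the inverse on $\ell^\infty\supset\ell^2$. Since $\|G_0\|\le1$,

$$\|G1_A-G_01_A\|_{\ell^2}^2\le C\delta^2R^{d+2}.\tag{3.3}$$

The local central limit theorem [17] says that $\nu_0^{*k}(i)$ differs from the corresponding Gaussian density by $o(k^{-d/2})$, uniformly in $i$. By (3.2), its Fourier proof is uniform in $\nu_0$. Take $\rho=\sqrt\lambda/4$. Each node of $A$ lies between $3\lambda R^2/4$ and $R^2$ levels after each node of $\mathcal C_{2\rho R}$, at distance at most $2R$. Hence $G_01_A\ge4c_2$ on $\mathcal C_{2\rho R}$, for some $c_2=c_2(\lambda)>0$. By (3.3), $G1_A\ge3c_2$ on $\mathcal C_{2\rho R}$ outside an exceptional set of at most $C(\lambda)\delta^2R^{d+2}$ nodes.

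From a nonexceptional node, the chain $P$ hits $A$ with probability at least $3c_2$, necessarily within $R^2$ steps. By Kolmogorov's inequality, it leaves the ball of radius $LR$ in that time with probability at most $\ell^2/(L-2)^2$. Choose $L$ so that this is at most $c_2$. Optional stopping gives $w\ge2c_2-\delta\ge c_2$ at every nonexceptional node.

Finally let $c_1=c_2/4$ and $\delta\le c_1$, and suppose $w<c_1$ at a node of $\mathcal C_{\rho R}$. Apply Lemma 3.1 to $w/c_1$, with that node as origin and radius $\rho R$. We obtain $\lambda_0(\rho R)^{d+2}$ nodes of $\mathcal C_{2\rho R}$ with $w\le3c_1<c_2$. All of them are exceptional, which is impossible for small $\delta$. ∎

## 4. Optimality of the Stored Controls for Aperiodic Stencils.

We write $C^{2,\alpha}$ for the parabolic Hölder class, and $Q_r(t,x)=[t,t+r^2]\times\bar B_r(x)$. We use two forms of the Evans–Krylov theory [10, 20].

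**(R1)** Let $F$ be concave and uniformly elliptic, with $F(0)=0$. Let $u$ be continuous on $Q_{1/2}(0,0)$, with $|u|\le1$, and a viscosity solution of $u_t+F(D^2u)=0$ in its interior. Then $\|u\|_{C^{2,\bar\alpha}(Q_{1/4}(0,0))}\le C$. The constants $C$ and $\bar\alpha\in(0,1)$ depend only on $d$ and the ellipticity constants.

**(R2)** A continuous viscosity solution of a uniformly parabolic Bellman equation, with coefficients that are bounded and Hölder uniformly in the control, is locally $C^{2,\alpha}$ for some $\alpha>0$.

**Definition 4.1.** A point $\zeta_0\in[0,T)\times\mathbb R^d$ is *regular* if $V$ is $C^{2,\alpha}$ near $\zeta_0$ for some $\alpha>0$, and $p(\zeta_0,v,\cdot)$ is aperiodic for every $v$ with $\Gamma(\zeta_0,v)=0$. The set of regular points is denoted by $\mathcal O$.

Fix a regular point $\zeta_0$. Aperiodicity is an open condition and $\mathcal U$ is compact. So there are $\eta_0,\kappa>0$ such that

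$$p(\zeta_0,v,\cdot)\text{ is $2\kappa$-aperiodic for all }v\in\mathcal U_0=\{v:\Gamma(\zeta_0,v)\le\eta_0\}.\tag{4.1}$$

In particular, $\mathcal O$ is relatively open.

For a node $\zeta=(t',x')$, consider polynomials

$$\varphi(t,x)=\varphi_0+\varphi_1(t-t')+\varphi_2\cdot(x-x')+\tfrac12(x-x')^\top\varphi_3(x-x').$$

Put $[\varphi]=(\varphi_1,\varphi_2,\varphi_3)$ and

$$\Gamma^\varphi(v)=\varphi_1+\tfrac12\operatorname{tr}(a(\zeta,v)\varphi_3)+b(\zeta,v)\cdot\varphi_2+f(\zeta,v).$$

We call $\varphi$ *exact at $\zeta$* if $\min_v\Gamma^\varphi(v)=0$. If $[\varphi]$ is bounded and $h\le r\le1$, then uniformly in $v$,

$$f(\cdot,v)+(P_v\varphi-\varphi)/\Delta=\Gamma^\varphi(v)+O(r)\quad\text{at the nodes of }Q_r(\zeta).\tag{4.2}$$

The next lemma follows the compactness method of Caffarelli [3], in the small perturbation form of [16, 21]. The compactness comes from §3.

**Lemma 4.2.** *There are $\beta\in(0,\min(\alpha,1))$, $\vartheta\in(0,\frac14)$ and $C,\eta>0$ with the following property. Let $V_h$ solve (2.1), and let $\zeta$ be a node. Suppose that $\varphi$ is exact at $\zeta$,*

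$$|\zeta-\zeta_0|\le\eta,\quad r\le\eta,\quad h\le\eta r,\quad\big|[\varphi]-(V_t,DV,D^2V)(\zeta_0)\big|\le\eta,$$

*and $|V_h-\varphi|\le r^{2+\beta}$ at the nodes of $Q_r(\zeta)$. Then there is $\varphi'$, exact at $\zeta$, such that $|[\varphi']-[\varphi]|\le Cr^\beta$ and $|V_h-\varphi'|\le(\vartheta r)^{2+\beta}$ at the nodes of $Q_{\vartheta r}(\zeta)$.*

*Proof.* Apply (R1) with the ellipticity constants of the $\kappa$-aperiodic kernels. There is $C_0$ such that the Taylor polynomial $\chi$ at the origin of any $u$ as in (R1) satisfies $|[\chi]|\le C_0$, and $|u-\chi|\le C_0\vartheta^{2+\bar\alpha}$ on $Q_\vartheta(0,0)$ for all $\vartheta\le\frac14$. Fix $\beta<\min(\alpha,\bar\alpha)$, then $\vartheta$ with $C_0\vartheta^{2+\bar\alpha}\le\frac12\vartheta^{2+\beta}$, and let $C=C_0+1$.

Suppose the assertion fails along a sequence $\eta\to0$. We suppress the index of the sequence.

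*Step 1: rescaling.* Let $R=r/h\to\infty$. Regard $u_h=(V_h-\varphi)/r^{2+\beta}$ as a function on $\mathcal C_R$, with origin $\zeta$. Then $|u_h|\le1$. Put $c_h(v)=\Gamma^\varphi(v)/r^\beta\ge0$. By (4.2),

$$\min_v\big\{R^2(P_vu_h-u_h)+c_h(v)\big\}=o(1)\quad\text{uniformly on }\mathcal C_{3R/4}.\tag{4.3}$$

Since $\Gamma^\varphi\to\Gamma(\zeta_0,\cdot)$ uniformly, $c_h\to\infty$ uniformly outside $\mathcal U_0$, and $c_h(v_h)=0$ for some $v_h\in\mathcal U_0$. The kernel of $P_v$ at any node of $\mathcal C_R$ has mean $hb=o(1/R)$, and it differs from $p(\zeta_0,v,\cdot)$ by $o(1)$. By (4.1), it is eventually $\kappa$-aperiodic for all $v\in\mathcal U_0$.

*Step 2: decay of oscillation.* Take $\rho,L,c_1$ from Lemma 3.2 with $\lambda=2^{-d-2}\lambda_0$. Fix $\varepsilon>0$ and $0<s\le1/(8L)$, and let $R'=sR$. Move the origin to any node of $\mathcal C_{R/2}$. Suppose the oscillation of $u_h$ on $\mathcal C_{2LR'}$ is at least $\varepsilon$. Let $\tilde u$ be the increasing affine image of $u_h$ with minimum $0$ and maximum $1$ there.

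If $\tilde u\ge\frac16$ on $\mathcal C_{\rho R'}$, its oscillation there is at most $\frac56$. Otherwise pick a node of $\mathcal C_{\rho R'}$ with $\tilde u<\frac16$. Apply Lemma 3.1 to $6\tilde u$ from that node, with radius $R'/2$, using the kernels of the minimizers in (4.3). Its hypotheses eventually hold, because $c_h\ge0$ everywhere and $c_h\to\infty$ outside $\mathcal U_0$. Thus $\tilde u\le\frac12$ on a set $A$ as in Lemma 3.2.

By (4.3) we also have $R^2(P_{v_h}u_h-u_h)\ge-o(1)$. So Lemma 3.2 applies to $2(1-\tilde u)$, with $\nu_0=p(\zeta_0,v_h,\cdot)$. It gives $\tilde u\le1-c_1/2$ on $\mathcal C_{\rho R'}$.

In both cases the oscillation decreases by a fixed factor from $\mathcal C_{2LR'}$ to $\mathcal C_{\rho R'}$. Finitely many iterations give $s(\varepsilon)>0$ such that, far along the sequence, $u_h$ oscillates by at most $\varepsilon$ on every translate of $\mathcal C_{s(\varepsilon)R}$ based in $\mathcal C_{R/2}$. By the Arzelà–Ascoli argument, a subsequence of $u_h$, in the variables $(n/R^2,i/R)$, converges uniformly on $Q_{1/2}(0,0)$ to a continuous function $u$.

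*Step 3: the limit equation.* The functions

$$F_h(M)=\min_{v\in\mathcal U_0}\big\{\tfrac12\operatorname{tr}(a(\zeta,v)M)+c_h(v)\big\}$$

are concave and uniformly elliptic, and they vanish at $0$. A subsequence converges locally uniformly to a function $F$ with the same properties.

For a smooth test function $\psi$ of the rescaled variables, Taylor expansion gives $R^2(P_v\psi-\psi)=\psi_t+\frac12\operatorname{tr}(a(\zeta,v)D^2\psi)+o(1)$, uniformly in $v$. These quantities are bounded, so controls outside $\mathcal U_0$ drop out of the minimum. A strict interior local extremum of $u-\psi$ is a limit of local extrema of $u_h-\psi$. At these nodes, monotonicity and (4.3) give the viscosity inequalities. Hence $u_t+F(D^2u)=0$.

*Step 4: the new polynomial.* Let $\chi$ be the Taylor polynomial of $u$ at the origin, so that $\chi_1+F(\chi_3)=0$. Set

$$\varphi'=\varphi+r^{2+\beta}\chi\Big(\frac{t-t'}{r^2},\frac{x-x'}r\Big)+e\,(t-t'),$$

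where the constant $e$ makes $\varphi'$ exact. Then $e=-r^\beta(\chi_1+F_h(\chi_3)+o(1))=o(r^\beta)$. Therefore $|[\varphi']-[\varphi]|\le Cr^\beta$ eventually, and $|V_h-\varphi'|\le(\frac12\vartheta^{2+\beta}+o(1))r^{2+\beta}$ on $Q_{\vartheta r}(\zeta)$. This is a contradiction. ∎

**Theorem 4.3.** *Let $\zeta_0$ be regular, and let $e_h$ be the maximum of $|V_h-V|$ over the nodes within distance $1$ of $\zeta_0$. There are $C,\beta>0$ and a neighborhood of $\zeta_0$ such that, for small $h$, at every node of that neighborhood,*

$$\max_{v\in\mathcal U}|\Gamma_h(\cdot,v)-\Gamma(\cdot,v)|\le C(h+e_h)^{\beta/3}.$$

*In particular, for any tables, $\Gamma(\cdot,v_h^*)\to0$ uniformly on the nodes in each compact subset of $\mathcal O$.*

*Proof.* Decrease $\eta$ in Lemma 4.2 so that $\vartheta/\eta\ge\ell+1$. Let $\zeta$ be a node near $\zeta_0$, and let $\varphi^{(0)}$ be the Taylor polynomial of $V$ at $\zeta$. It is exact at $\zeta$. With $r_0=(h+e_h)^{1/3}$ and $h$ small, we have $h\le\eta r_0$ and

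$$|V_h-\varphi^{(0)}|\le r_0^3+Cr_0^{2+\alpha}\le r_0^{2+\beta}\quad\text{on }Q_{r_0}(\zeta).$$

Apply Lemma 4.2 at the radii $r_j=\vartheta^jr_0$ as long as $h\le\eta r_j$. The changes in $[\varphi^{(j)}]$ sum to $O(r_0^\beta)$, so the hypotheses persist.

The process stops at a radius $r\in[\vartheta h/\eta,h/\eta)$, with a polynomial $\varphi$ such that $|V_h-\varphi|\le r^{2+\beta}$ on $Q_r(\zeta)$. This cylinder contains every node reached from $\zeta$ in one step. By (4.2),

$$\Gamma_h(\zeta,v)=\Gamma^\varphi(v)+O(h^\beta)=\Gamma(\zeta,v)+O(r_0^\beta).$$

The last assertion follows from $\Gamma_h(\cdot,v_h^*)=0$ and a finite covering. ∎

We now pass from the table to the cost of using it.

**Definition 4.4.** The *problem is regular* if for each $\varepsilon\in(0,\min(1,T))$ there are $\eta>0$ and a compact set $\mathcal K\subset\mathcal O$ such that every admissible control with $J\le V(0,x_0)+\eta$ satisfies

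$$\Pr\big((t,X(t))\in\mathcal K\text{ for all }t\le T-\varepsilon\big)\ge1-\varepsilon .$$

This condition involves only the continuous problem and the stencils. It makes no assumption about the computed solution.

**Theorem 4.5.** *If the problem is regular, all table strategies are asymptotically optimal. The problem is regular, for every $x_0$, if all stencils $p(t,x,v,\cdot)$ are aperiodic.*

*Proof.* Fix $\varepsilon$, and take $\eta,\mathcal K$ from Definition 4.4. Let $\mathcal N\supset\mathcal K$ be relatively open with compact closure in $\mathcal O$. Let $\tau$ be the smaller of $T-\varepsilon$ and the exit time of $(t,X^h(t))$ from $\mathcal N$.

The gap $\Gamma$ is bounded and uniformly continuous near $\bar{\mathcal N}$. Theorem 4.3 and Definition 2.2 therefore give $E\int_0^\tau\Gamma(t,X^h,v^h)\,dt\to0$. By Itô's formula,

$$E\Big[\int_0^\tau f\,dt+V(\tau,X^h(\tau))\Big]\to V(0,x_0).\tag{4.4}$$

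By dynamic programming, for small $h$ the control $v^h$ can be changed after $\tau$ so that its cost is at most $V(0,x_0)+\eta$. The path up to $\tau$ is unchanged, so Definition 4.4 gives $\Pr(\tau<T-\varepsilon)\le\varepsilon$. Hence $E[T-\tau]\le(1+T)\varepsilon$.

The cost $J(v^h)$ differs from the left side of (4.4) by

$$E\Big[\int_\tau^Tf\,dt+V(T,X^h(T))-V(\tau,X^h(\tau))\Big].$$

By continuity of $V$ and the uniform exponential moments, this is bounded by a quantity that is independent of $h$ and tends to zero with $\varepsilon$. This proves the first assertion.

If all stencils are aperiodic, the HJB equation is locally uniformly parabolic. Then $\mathcal O=[0,T)\times\mathbb R^d$ by (R2). Since $b$ and $\sigma$ are bounded, we may take $\mathcal K=[0,T-\varepsilon]\times\bar B_M(x_0)$ with $M$ large. ∎

## 5. Necessity of Aperiodicity.

For two controls with constant kernels, the preference of the scheme obeys a closed recursion. Write $f_v=f(\cdot,v)$ and $D^\pm=\max(\pm D,0)$.

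**Lemma 5.1.** *Let $\mathcal U=\{1,2\}$ and $g_h=0$, and suppose $p_h$ does not depend on $(t,x)$. Put*

$$D=\Gamma_h(\cdot,2)-\Gamma_h(\cdot,1),\qquad H=(P_1f_2-f_2)-(P_2f_1-f_1).$$

*Then $D=f_2-f_1$ at time $T-\Delta$, and at all earlier times*

$$D=P_1D^+-P_2D^--H\le P_1D^+-H .\tag{5.1}$$

*Proof.* Let $S_v=\Delta f_v+P_vV_h$, so that $\Delta D=S_2-S_1$. This gives the value at $T-\Delta$. Before time $T$ we have $V_h=S_1-\Delta D^-=S_2-\Delta D^+$. Hence

$$\Delta D=\Delta(f_2-f_1)+P_2(S_1-\Delta D^-)-P_1(S_2-\Delta D^+).$$

The operators $P_1$ and $P_2$ commute, so $P_2S_1-P_1S_2=\Delta(P_2f_1-P_1f_2)$. ∎

The inequality in (5.1) involves only nodes reached by control 1. It can therefore be used on a single coset.

**Theorem 5.2.** *Let $\nu_1,\dots,\nu_N$ be kernels with mean zero and nonsingular covariances $a_1,\dots,a_N$. Assume the grid is connected, in the sense that the vectors $(1,z)$, with $z$ in the union of the supports, generate $\mathbb Z^{1+d}$. Consider $dX=a_v^{1/2}dW$ and the scheme with $p_h=\nu_v$ and $g_h=g$. The following are equivalent.*

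*(a) Every $\nu_v$ is aperiodic.*

*(b) For every nonempty $\mathcal U\subseteq\{1,\dots,N\}$, all $T,x_0$, and all $f,g$ as in Assumption 2.1, the nearest node strategies are asymptotically optimal.*

*If (a) fails, then (b) fails however ties are broken.*

*Proof.* Theorem 4.5 shows that (a) implies (b). Suppose $\nu_1$ is not aperiodic. The vectors $(1,z)$ with $\nu_1(z)>0$ generate a proper subgroup $\Lambda\subset\mathbb Z^{1+d}$. It has finite index because $a_1$ is nonsingular. By connectedness, another kernel, say $\nu_2$, has a step $z'$ with $(1,z')\notin\Lambda$.

Choosing a character of $\mathbb Z^{1+d}/\Lambda$, we find $(\omega,\theta)\in\mathbb R^{1+d}$ with

$$\omega n+\theta\cdot i\in2\pi\mathbb Z\ \text{ for }(n,i)\in\Lambda,\qquad\omega+\theta\cdot z'\notin2\pi\mathbb Z .$$

Necessarily $\theta\neq0$. Take $\mathcal U=\{1,2\}$, $T=1$, $g=0$ and

$$f_1(t,x)=\sum_{j\ge0}m^{-3j/2}\cos(m^{2j}\omega t+m^j\theta\cdot x),\qquad f_2=M,$$

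where the integer $m\ge2$ and then the constant $M$ will be large. These data satisfy Assumption 2.1.

*The continuous problem.* Let $U$ be the cost of always using control 1. The $j$th term of $f_1$ contributes to $|D^2U|$ at most

$$m^{-3j/2}m^{2j}|\theta|^2\int_0^\infty e^{-m^{2j}\theta^\top a_1\theta\,s/2}\,ds\le Cm^{-3j/2}.$$

So $U$ is $C^{1,2}$ with bounded derivatives. For large $M$, the gap of control 2 computed from $U$ is at least $1$. By Itô's formula, $V=U$ and

$$J(v)-V(0,x_0)\ge E\int_0^11_{\{v(t)=2\}}\,dt .\tag{5.2}$$

*The table.* Let $h=m^{-k}$. Here $H=f_1-P_2f_1$. At a node $(n\Delta,hi)$ with $(n,i)\in\Lambda$, the term $j=k$ contributes $c_*h^{3/2}$ to $H$, where

$$c_*=\sum_z\nu_2(z)\big(1-\cos(\omega+\theta\cdot z)\big)>0 .$$

Since $\bar\nu_2=0$, a term $j<k$ contributes at most $Cm^{-3j/2}m^{2(j-k)}=Ch^{3/2}m^{-(k-j)/2}$ in absolute value. A term $j>k$ contributes at most $2h^{3/2}m^{-3(j-k)/2}$. The constants do not depend on $m$ or $k$. So for large $m$ we have $H\ge c_*h^{3/2}/2$ on $\Lambda$.

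Let $d_n$ be the supremum of $D$ over level $n$ of $\Lambda$. The steps of control 1 preserve $\Lambda$, so (5.1) gives $d_n\le d_{n+1}^+-c_*h^{3/2}/2$. At the last level, $d_n$ is bounded independently of $h$. Hence $d_n<0$ whenever $t_n\le1-Ch^{1/2}$. At these nodes of $\Lambda$, control 2 is the unique minimizer.

*The cost.* Given the past up to $t_{n-1}$, the vector $X(t_n)/h$ is Gaussian with covariance $a_1$ or $a_2$. Each level of $\Lambda$ is a translate of one fixed sublattice of finite index. So the nearest node belongs to $\Lambda$ with probability at least some $c>0$, independent of $n\ge1$ and $h$. By (5.2), the excess cost is at least $c-o(1)$. ∎

**Remark 5.1** (Size of the Loss). The constant $c$ does not depend on $M$, while the gap of control 2 grows with $M$. The limiting loss can therefore be made arbitrarily large without changing $V$.

## 6. Convergence of the Computed MV Set.

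Let $B(T)=\Phi(X(T))$, with $\Phi$ continuous and of at most exponential growth. We use the notation of [18]. The set $\mathcal Y$ of achievable pairs $(\mathcal V,\mathcal E)$ is bounded. For $\mu>0$, let $\mathcal S_\mu(\mathcal X)$ be the set of minimizers of $\mu\mathcal V-\mathcal E$ over the closure of $\mathcal X$. Put

$$\mathcal Y_{P(\mu)}=\mathcal S_\mu(\mathcal Y),\qquad\mathcal Y_P=\bigcup_{\mu>0}\mathcal Y_{P(\mu)} .$$

The embedded problem with parameter $\gamma$ has $f=0$ and $g=(\Phi-\gamma/2)^2$.

Let $I_h\subset\mathbb R$ be finite sets with $\operatorname{dist}(\gamma,I_h)\to0$ for every $\gamma$. For each $\gamma\in I_h$, compute any table and record the pair $(\mathcal V,\mathcal E)$ of its nearest node strategy. These pairs form the *computed MV set* $\mathcal Y^h\subseteq\mathcal Y$. No relation between $h$ and the spacing of $I_h$ is required.

**Theorem 6.1.** *Suppose the embedded problem is regular for each $\gamma=1/\mu+2\mathcal E_*$ with $\mu>0$ and $(\mathcal V_*,\mathcal E_*)\in\mathcal Y_{P(\mu)}$. This holds in particular if all stencils are aperiodic. Then, as $h\to0$:*

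*(a) every point of $\mathcal Y_P$ is a limit of points of $\mathcal Y^h$;*

*(b) for each $\mu>0$, $\min_{\mathcal Y^h}(\mu\mathcal V-\mathcal E)\to\inf_{\mathcal Y}(\mu\mathcal V-\mathcal E)$, and every limit point of a sequence chosen from $\mathcal S_\mu(\mathcal Y^h)$ lies in $\mathcal Y_{P(\mu)}$.*

*Proof.* Let $(\mathcal V_*,\mathcal E_*)\in\mathcal Y_{P(\mu)}$ and $\gamma=1/\mu+2\mathcal E_*$. For $(\mathcal V,\mathcal E)\in\mathcal Y$,

$$(\mathcal V+\mathcal E^2-\gamma\mathcal E)-(\mathcal V_*+\mathcal E_*^2-\gamma\mathcal E_*)=\frac{(\mu\mathcal V-\mathcal E)-(\mu\mathcal V_*-\mathcal E_*)}\mu+(\mathcal E-\mathcal E_*)^2 .\tag{6.1}$$

This identity underlies Theorems 4.4 and 4.8 of [18]. Both terms on the right are nonnegative, so the left side is the excess cost in the embedded problem.

Choose $\gamma_h\in I_h$ with $\gamma_h\to\gamma$, and apply Theorem 4.5 with $g_h=(\Phi-\gamma_h/2)^2$. For the corresponding points of $\mathcal Y^h$, the left side of (6.1) tends to zero. Hence these points converge to $(\mathcal V_*,\mathcal E_*)$, which proves (a). Part (b) follows from (a), since $\mathcal Y^h\subseteq\mathcal Y$ and $\mathcal Y_{P(\mu)}\ne\emptyset$. ∎

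## 7. Mean Variance Optimization: Two Examples.

### 7.1. Constrained Asset Allocation.

Consider a problem of the type studied in [19], with one stock, no short sales and bounded leverage. Discounted wealth satisfies

$$dB=vB(\xi\,dt+dW),\qquad0\le v\le\bar v,\qquad B(0)=w_0>0 .$$

Here $\xi>0$ is the market price of risk, and $v$ is the stock volatility times the fraction invested. Fix $s>\bar v>0$ and use the state $X=(\log B)/s$, whose drift is $b=(\xi v-v^2/2)/s$. The three point upwind scheme has

$$p(\pm1)=\frac{v^2}{2s^2},\quad p(0)=1-\frac{v^2}{s^2},\qquad q(\pm1)=b^\pm,\quad q(0)=-|b| .$$

Its stencil is aperiodic exactly when $v>0$. The HJB equation is degenerate because $v=0$ is allowed.

**Theorem 7.1.** *For this problem and scheme, conclusions (a) and (b) of Theorem 6.1 hold.*

*Proof.* Every achievable mean is at least $w_0$. So it suffices to prove regularity when $c=\gamma/2>w_0$. Let $U(t,w)$ be the embedded value as a function of wealth, and write $y=vB$ for the exposure.

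For fixed $v(\cdot)$, the cost is quadratic in $w$, with leading coefficient at most a constant $K$. Thus $U-Kw^2$ is concave. Wealth is a martingale under the risk neutral measure. By the Cauchy–Schwarz inequality, wealth processes started at $w$ and $w'$ therefore satisfy $E(B(T)-B'(T))^2\ge k(w-w')^2$, with $k=e^{-\xi^2T}$. Their average is again admissible, so the parallelogram identity shows that $U-kw^2$ is convex. Since $U\ge0$ and $U(t,c)=0$, we obtain

$$2k\le U_{ww}\le2K,\qquad2k(c-w)\le-U_w\le2K(c-w)\quad(0<w<c).\tag{7.1}$$

The first bound is initially understood in the sense of distributions.

The HJB equation is $U_t+\min_v\{\xi vwU_w+\frac12v^2w^2U_{ww}\}=0$. Work near a point with $t<T$ and $0<w<c$. By (7.1), there is $v_0\in(0,\bar v)$ such that, for every test function touching $U$ from below, the expression in braces is strictly decreasing on $[0,v_0]$. The viscosity inequality for test functions touching from above is preserved when the control set shrinks. So $U$ locally solves the uniformly parabolic equation with controls in $[v_0,\bar v]$. By (R2), $U$ is $C^{2,\alpha}$ there, and its optimal controls are positive. All points with $t<T$ and $0<w<c$ are therefore regular.

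By (7.1), the optimal exposure $y^*$ satisfies $y^*\le C(c-w)$, and the gap is at least $k(y-y^*)^2$. Let $0<\delta<c-w_0$, and take a control whose cost is within $\delta^2$ of the optimum. Let $\tau$ be the smaller of $T-\varepsilon$ and the first time $B=c-\delta$. Itô's formula and dynamic programming give $kE\int_0^\tau(y-y^*)^2dt\le\delta^2$. Since $y/(c-B)\le C+|y-y^*|/\delta$ before $\tau$,

$$E\log\frac c{c-B(\tau)}=\log\frac c{c-w_0}+E\int_0^\tau\Big(\frac{\xi y}{c-B}+\frac{y^2}{2(c-B)^2}\Big)dt\le C',$$

with $C'$ independent of $\delta$. Hence $\Pr(B(\tau)=c-\delta)\le C'/\log(c/\delta)$. Also, $\log B$ has bounded coefficients, so $\Pr(\min_tB(t)<\delta)\to0$ uniformly over controls. For small $\delta$, Definition 4.4 holds with $\eta=\delta^2$ and $\mathcal K=\{t\le T-\varepsilon,\ \delta\le w\le c-\delta\}$. ∎

### 7.2. A Convergent Scheme with the Wrong Frontier.

Let $\psi$ be the 1-periodic function equal to $y(1-y)$ on $[0,1]$. Take $T=4$, $\mathcal U=\{1,2\}$ and independent Brownian motions $W_1,W_2$. A factor $Y$ and the wealth $B$ satisfy

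$$dY=\sigma_v\,dW_1,\qquad dB=\sqrt{f_v(t,Y)}\,dW_2,$$

$$\sigma_1=2,\quad f_1=2-4\psi(y),\qquad\sigma_2=1,\quad f_2=2+5t .$$

The coefficients are Lipschitz and the problem is uniformly parabolic. All strategies have mean $B(0)$ and variance $E\int_0^Tf_v\,dt$. So $\mathcal Y_P$ consists of the point of least variance $\mathcal V_*$.

We use the semi-Lagrangian scheme of [4, 6] for $Y$, which moves by $\pm\sigma_vh$ with equal probabilities in a time step $\Delta=h^2$. Let $1/h\ge4$ be an even integer, and let the $y$-grid be $(h/M)\mathbb Z$ for any integer $M\ge1$. No interpolation is then needed. The usual choice of a spatial step equal to the time step is $M=1/h$.

For $B$, use any independent grid increment with mean zero and variance $f_v\Delta$. For every $\gamma$, the computed embedded value at wealth $w$ is then $(w-\gamma/2)^2+V_h(t,y)$, where $V_h(T,\cdot)=0$ and

$$V_h(t,y)=\min_v\big\{\Delta f_v(t,y)+\tfrac12V_h(t+\Delta,y+\sigma_vh)+\tfrac12V_h(t+\Delta,y-\sigma_vh)\big\}.$$

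This scheme is monotone and consistent, so the embedded values converge to the correct limits.

**Theorem 7.2.** *For all such $h$ and $M$, every $\gamma$, every initial state and every table, the nearest node strategy has variance at least $\mathcal V_*+0.07$.*

*Proof.* Let $U(t,y)$ be the cost of always using control 1. Then $U_t+2U_{yy}+f_1=0$. Since $f_1$ does not depend on time and $1\le f_1\le2$, we have $U_t\ge-2$. The gap of control 2 is

$$U_t+\tfrac12U_{yy}+f_2=\tfrac34U_t-\tfrac14f_1+f_2\ge5t .$$

So control 1 is optimal, and every strategy satisfies

$$\mathcal V-\mathcal V_*\ge E\int_0^T5t\,1_{\{v(t)=2\}}\,dt .\tag{7.2}$$

Lemma 5.1 applies on each translate of $h\mathbb Z$. Since $\psi(y)=|y|-y^2$ on $[-1,1]$,

$$H=5\Delta+4(P_2\psi-\psi)=\Delta+4\big(h-\operatorname{dist}(y,\mathbb Z)\big)^+ .$$

Fix a grid point $s$ with $|s|\le h/4$, and put $\psi_s=\psi(\cdot-s)$. The set $s+2h\mathbb Z$ is preserved by control 1 and contains $s+\mathbb Z$. On this set, $P_1\psi_s-\psi_s=-4\Delta+2h1_{s+\mathbb Z}$. Therefore

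$$H\ge\Delta+3h1_{s+\mathbb Z}=7\Delta+\tfrac32(P_1\psi_s-\psi_s)\quad\text{on }s+2h\mathbb Z .$$

At time $T-\Delta$ we have $D\le21$. Backward induction in (5.1) now gives, on $s+2h\mathbb Z$,

$$D(t_n,\cdot)\le7(t_{n+1}-1)+\tfrac32\psi_s\qquad\text{for }t_{n+1}\ge1,$$

because the right side is nonnegative at these times. In particular $D\le\frac38$ at time $1-\Delta$. Since $H\ge\Delta$, (5.1) then gives $D<0$ for $t_n<\frac58-\Delta$. Thus, for $t_n\le\frac12$, control 2 is the unique minimizer at every node within $h/4$ of $2h\mathbb Z$.

The node nearest to $Y(t_n)$ is of this kind whenever $Y(t_n)$ is within $h/8$ of $2h\mathbb Z$. For $n\ge1$, the conditional law of $Y(t_n)$ given the previous step is Gaussian with standard deviation at least $h$. Modulo $2h$, its density relative to the uniform law is at least $1-2\sum_{j\ge1}e^{-\pi^2j^2/2}>0.98$. By (7.2) and $\Delta\le\frac1{16}$,

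$$\mathcal V-\mathcal V_*\ge\frac{0.98}8\int_\Delta^{1/2}5t\,dt>0.07 .\qquad∎$$

**Remark 7.1** (Post-processing). Every computed point is inefficient, so no convex hull step can recover $\mathcal Y_P$. It is not essential that the frontier is a single point. If this model is the last period of a longer problem, each computed point is dominated by an achievable point with the same mean and a variance smaller by at least $0.07$.

**Remark 7.2** (Oscillation in Tree Models). Binomial option prices are known to oscillate, at order $\Delta$, with the position of a kink relative to the lattice [7]. Such an oscillation is negligible for values. It has the same order as the difference between two controls over one time step, and so it can decide the table.

## 8. Conclusion.

Monotonicity and consistency make the values of an HJB scheme converge. They do not make the stored controls nearly optimal, even for a uniformly parabolic problem with Lipschitz coefficients.

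For explicit lattice schemes with bounded stencils, the missing property is aperiodicity. It suffices that it hold for the optimal controls, on a region where the value function is smooth and which nearly optimal paths do not leave. Under these conditions the computed MV frontier converges. For finitely many constant nondegenerate volatilities on a connected grid, aperiodicity is also necessary if the scheme is to succeed for all costs and all subsets of the controls.

Our positive results do not cover implicit time stepping or stencils whose width grows under refinement. They also do not cover models that are degenerate under every control, such as the trade execution model of [18].
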